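\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ks}{g^{\star}_{\mathrm{KS}}}
\newcommand{\trees}{\mathbb{T}^{f,g}_n}
\newcommand{\fcal}{\mathcal{F}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Estimating latent trees on large state spaces:\\
The optimal sample size when the dynamics are unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

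\begin{document}
\maketitle

\begin{abstract}
Mossel, Roch and Sly proved that a balanced latent tree with $n$ leaves, carrying a Gaussian or reversible process on a fixed state space, can be estimated from $O(\log^2 n)$ samples in the Kesten-Stigum regime. We determine the sample requirement when the tree is an arbitrary binary tree, the process is unknown, and the dimension or alphabet size $D$ may grow with $n$. It is $\Theta(\log n+D/n)$, provided the slowest rate of the process is separated from the others and, in the discrete case, a moment and a mixing condition hold. Thus $O(\log n)$ samples suffice exactly when $D=O(n\log n)$. Without the separation assumption, the term $D/n$ grows by at most a polylogarithmic factor. The general procedure uses exhaustive search. On balanced trees we also give a polynomial-time procedure for polynomially large $D$.
\end{abstract}

\section{Introduction}

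\paragraph{Background}
In a latent tree model a Markov process runs along the edges of a tree, and only its states at the $n$ leaves are recorded. Such models underlie statistical phylogenetics and are also used in signal processing and machine learning. They have three ingredients:
\begin{itemize}
\item \emph{Tree.} A binary tree $T$ with labeled leaves.
\item \emph{Edge weights.} A time $\tau_e$ for which the process runs on each edge $e$.
\item \emph{Dynamics.} A reversible rate matrix on $q$ states, or the drift matrix of a Gaussian process in $\R^d$. It is common to all edges and is scaled to have spectral gap $1$.
\end{itemize}
We ask how many independent samples are needed to recover the first two when none of the three is known.

\paragraph{The Kesten-Stigum regime}
If all weights are below $\ks=\ln\sqrt2$, weighted sums of leaf states remain correlated with hidden states at any depth~\cite{KS,EKPS,MP}. Steel~\cite{Steel} conjectured that $O(\log n)$ samples then determine the tree. For the symmetric two-state model this was proved by Mossel~\cite{Mossel} on balanced trees, and by Daskalakis, Mossel and Roch~\cite{DMR} on general trees with discretized weights; see also~\cite{MHR}. With discretized weights, Roch~\cite{Roch} obtained the same bound for every fixed reversible rate matrix, and Roch and Sly~\cite{RS} obtained it for maximum likelihood in symmetric models. Mossel, Roch and Sly~\cite{MRS} removed the discretization on balanced trees, for scalar Gaussian models and for unknown rate matrices, using $\kappa\log^2 n$ samples.

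In all these results the state space is fixed and its size is absorbed into the constant. For instance, the procedure of~\cite{MRS} estimates the rate matrix from one pair of leaves, so it needs at least $q/2$ samples just to see every state.

\paragraph{Our contributions}
We replace the bound $\kappa\log^2 n$ of~\cite{MRS} by
\[
\kappa\left(\log n+\frac Dn\right),\qquad D=d\ \text{ or }\ D=q,
\]
where $\kappa$ does not depend on $D$, and we prove a matching lower bound. The result holds throughout the Kesten-Stigum (KS) regime, on all binary trees and without discretization, under conditions on the dynamics stated in Section~\ref{sec:results}. In particular, an unknown process on $n\log n$ states costs only a constant factor more samples than a known process on two states, although each leaf then displays a vanishing fraction of the alphabet. The case of bounded $D$ answers the two closing questions of~\cite{MRS} as far as sample size is concerned. Our main subject is the dependence on $D$.

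\paragraph{Further related work}
Large alphabets with a known symmetric rate matrix are studied in~\cite{MRS11}. Spectral and kernel methods~\cite{ACH,SLPX} handle multivariate and nonparametric latent trees without assuming common dynamics. Their bounds depend on correlations between distant leaves, and are polynomial in $n$ on balanced trees. Averaging over many close pairs of leaves was used by Mossel and Roch~\cite{MR} to estimate site-specific rates, and by Prillo et al.~\cite{Cherry} to fit large rate matrices. We use this idea as well. The difficulty here is that the close pairs must be found before anything is known about the dynamics.

\subsection{Definitions}

\noindent\textbf{Trees and clades.}
Throughout, $0<f<g<\ks$.

\begin{definition}[Binary tree]
The class $\trees$ consists of the unrooted trees with leaf set $[n]$ and internal degrees $3$ whose edge weights lie in $(f,g)$, except that one weight may lie in $(f,2g)$. We write $\tau(u,v)$ for the total weight of the path between two vertices.
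\end{definition}

The exception makes room for rooted binary trees with weights in $(f,g)$. The position of the root is not identifiable, so its two edges are merged. In particular $\trees$ contains the \emph{balanced} (complete binary) trees of~\cite{MRS}. All weights are less than $1$.

Deleting an edge leaves two \emph{clades}, each rooted at an endpoint of that edge. We regard a clade as a rooted leaf-labeled tree without weights. A \emph{cherry} is a pair of leaves with a common neighbor.

\medskip
\noindent\textbf{Markov models.}
Let $(P_t)$ be a Markov semigroup that is reversible with respect to $\pi$. A sample $(Z_v)$ is generated by drawing the state of any one vertex from $\pi$ and applying $P_{\tau_e}$ independently along the edges leading away from it. We observe the leaf states of $k$ independent samples $Z^1,\dots,Z^k$.

\begin{definition}[Gaussian model]
Let $A$ be a symmetric $d\times d$ matrix with least eigenvalue $1$. Take $\pi=N(0,I_d)$ and $P_t(z,\cdot)=N(e^{-tA}z,\,I_d-e^{-2tA})$. The \emph{rates} are the eigenvalues of $A$. A \emph{feature} is a nonzero linear function on $\R^d$.
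\end{definition}

The case $d=1$ is the Gaussian model of~\cite{MRS}.

\begin{definition}[General time-reversible (GTR) model]
Let $Q$ be a rate matrix on $[q]$ with positive off-diagonal entries and second eigenvalue $-1$, reversible with respect to $\pi$. Take $P_t=e^{tQ}$. The \emph{rates} are the nonzero eigenvalues of $-Q$. A \emph{feature} is a nonconstant function on $[q]$.
\end{definition}

Norms $\|\cdot\|_p$ of functions are taken in $L^p(\pi)$. A feature $\phi$ is \emph{standardized} if it has mean $0$ and variance $1$. It then has a spectral measure $\mu_\phi$, a probability measure on the rates, with
\[
\E[\phi(Z_u)\phi(Z_v)]=\int e^{-\lambda\tau(u,v)}\,\mu_\phi(d\lambda).
\]
A \emph{slow eigenfunction} is a standardized feature $\nu$ with $P_t\nu=e^{-t}\nu$.

\begin{definition}[Separation and regularity]
For $0\le\Delta\le1$, a model is \emph{$\Delta$-separated} if no rate lies in $(1,1+\Delta)$. We set
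\[
\Gamma=\min\{1/\Delta,\ \log n\}.
\]
For $K,\Lambda\ge1$, a GTR model is \emph{$(K,\Lambda)$-regular} if some slow eigenfunction satisfies $\E_\pi\nu^4\le K$, and
\[
\beta(t):=\sum_x\pi_x\|P_t(x,\cdot)-\pi\|_{\TV}\le\Lambda e^{-t/K}\qquad\text{for all }t\ge0.
\]
\end{definition}

The rate $1$ may have any multiplicity, and every model is $0$-separated. The mixing condition always holds with $\Lambda=\sqrt q$, since Cauchy-Schwarz gives $2\beta(t)\le(\sum_\lambda e^{-2\lambda t})^{1/2}$. It holds with $\Lambda=1$ if $Q_{xy}\ge\pi_y/K$ for all $x\neq y$. Every $Q$ is regular with $K=\Lambda=1/\min_x\pi_x$.

\subsection{Results}\label{sec:results}

The estimation procedure is given the constants $f,g,\Delta,K,\Lambda$ and a tolerance $\eta>0$. It is not given $A$, $Q$, or the stationary distribution of $Q$. It \emph{solves the estimation problem} if, with high probability, it returns the correct topology and all edge weights within $\eta$. ``With high probability'' (w.h.p.) means with probability tending to $1$ as $n\to\infty$, uniformly over the models considered, including $d$ and $q$.

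\begin{theorem}[Main Result: Gaussian Models]\label{thm:gauss}
There is $\kappa=\kappa(f,g,\eta)$ such that, for all $d\geq 1$ and $0\le\Delta\le1$, the estimation problem for $\Delta$-separated $d$-dimensional Gaussian models on $\trees$ can be solved whenever
\[
k\ge\kappa\left(\log n+\Gamma^{\kappa}\,\frac dn\right).
\]
\end{theorem}

For fixed $\Delta>0$, neither term can be improved.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is $c=c(f,g)>0$ such that the following holds for large $n$ and all $d$. A procedure that finds the topology with probability at least $1/2$ in every $1$-separated $d$-dimensional Gaussian model on $\trees$ needs
\[
k\ge c\left(\log n+\frac dn\right).
\]
If it is required to succeed only on balanced trees, it still needs $k\ge c\big(\log n+\sqrt{(d\log n)/n}\big)$.
\end{theorem}

\begin{theorem}[Main Result: GTR Models]\label{thm:gtr}
There is $\kappa=\kappa(f,g,\eta,K)$ such that, for all $q\ge2$, $\Lambda\geq1$ and $0\le\Delta\le1$, the estimation problem for $\Delta$-separated, $(K,\Lambda)$-regular, $q$-state GTR models on $\trees$ can be solved whenever
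\[
k\ge\kappa\left(\log n+(\Lambda\Gamma)^{\kappa}\,\frac qn\right).
\]
Conversely, both bounds of Theorem~\ref{thm:lower} hold, with $q$ in place of $d$, for $1$-separated $(1,1)$-regular models.
\end{theorem}

For fixed $\Delta>0$, $K$ and $\Lambda$, the sample requirement on $\trees$ is therefore $\Theta(\log n+D/n)$. On general and on balanced trees alike, it is logarithmic if and only if $D=O(n\log n)$. With no separation, $O(\log n)$ samples suffice for $D\le n/\log^\kappa n$. With neither separation nor a mixing assumption, they suffice for $q$ up to a fixed power of $n$.

\begin{remark}
The moment condition cannot simply be dropped. If $q=2$ and $\pi=(p,1-p)$, all $nk$ observations coincide with probability at least $1-nkp$, so no sample bound is uniform in $p$. For the same reason, the constant in~\cite[Theorem 3]{MRS} must be read as depending on $Q$, as it does in Proposition~5 there.
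\end{remark}

On balanced trees our procedures use $\mathrm{poly}(n,k)\,(2\Gamma)^{O(D)}$ arithmetic operations. This is polynomial for fixed $D$, the setting of~\cite{MRS}. On general trees they also search over topologies. The next result avoids both searches.

\begin{theorem}[Polynomial Time]\label{thm:poly}
Fix $\Delta>0$. There are $\gamma=\gamma(f,g,\Delta)>0$ and $\kappa=\kappa(f,g,\eta,K)$ such that $\kappa\log n$ samples and $\mathrm{poly}(n)$ operations solve the estimation problem on balanced trees for the following $\Delta$-separated models:
\begin{itemize}
\item Gaussian models with $d\le n^\gamma$;
\item GTR models with $q\le n^\gamma$ in which the rate $1$ is simple and $\E_\pi\nu^4\le K$.
\end{itemize}
\end{theorem}

\subsection{Proof Overview}

The procedure has three stages, each with its own samples. The first finds a matching of the leaves that contains many close pairs. The second finds a feature that decays almost as slowly as $\nu$. The third builds the tree from that feature.

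\paragraph{Unknown dynamics}
A slow feature would reveal the close pairs, and the close pairs would reveal a slow feature. We look for both at once, by maximizing the empirical correlation of a feature across a matching. There are $e^{O(n\log n+D)}$ candidates, and each is scored on $nk$ observations, which suggests the condition $nk\gtrsim n\log n+D$. The observations are dependent, and in the KS regime the dependence has long range. We show that its long-range part can be bounded for all matchings simultaneously.

\paragraph{Staggered estimator}
Hidden states are estimated by linear combinations of leaf values~\cite{EKPS,MP}, built recursively as in~\cite{MRS}. That paper spends $\Theta(\log n)$ fresh samples on each level. We spend a constant number, so that one run of the recursion succeeds only with constant probability. We then make $\Theta(\log n)$ runs, each shifted by one block of samples, and take a median. The runs share their blocks, but a covering argument shows that most of them succeed. Because each step needs only constant confidence, a feature that is accurate in $L^2$ is enough. This keeps the constants independent of $D$.

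\paragraph{General trees}
We accept any tree that agrees with the distance estimates for its own pairs of clades. A counting argument shows that a wrong tree is always contradicted by two clades that it shares with the true tree. So only $O(n^2)$ estimates, fixed in advance, need to be accurate. Tests on shared subtrees also appear in~\cite{RS}.

\medskip
Below, $c$ and $C$ denote positive constants that depend only on $f,g,\eta,K$ and may change from line to line. We always assume that $n$ is large.

\section{Gaussian Model}

This section proves Theorems~\ref{thm:gauss} and~\ref{thm:lower}. Sections~\ref{sec:recursive} and~\ref{sec:topology} and Lemma~\ref{lem:matching} are stated and proved for both models.

\subsection{Recursive Linear Estimator}\label{sec:recursive}

\begin{definition}[Good feature]
A feature is \emph{$(\eps,B)$-good} if its standardization $\phi$ satisfies
\begin{equation}\label{eq:good}
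\int\big(1-n^{-2(\lambda-1)}\big)\,\mu_\phi(d\lambda)\le\eps^2,
\end{equation}
and $\|\phi-\psi\|_2\le\eps$ for some function $\psi$ with $\|\psi\|_4\le B$.
\end{definition}

\paragraph{Setup}
Fix a good feature, chosen independently of the samples used in this subsection. The estimate defined below is unchanged when the feature is multiplied by a constant, so its variance need not be known. An unknown mean is removed by pairing the samples. Indeed, for two independent copies of the process, $(\phi(z)-\phi(z'))/\sqrt2$ is standardized, has the same spectral measure as $\phi$, and is $(\eps,2B)$-good. We may therefore assume that we observe $X_a=\phi(Z_a)$, $a\in[n]$, with $\phi$ standardized.

Divide the samples into blocks of a constant size $k_0$. For $w,w'\in\R^n$ let
\[
\ip{w}{w'}=\sum_{a,b}w_aw'_b\,e^{-\tau(a,b)},\qquad
\ip{w}{w'}_{(j)}=\frac1{k_0}\sum_{i\in\text{block }j}(w\cdot X^i)(w'\cdot X^i).
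\]
Both forms are positive semidefinite, the first because it is the covariance of the scalar Gaussian model. Write $\|w\|$ and $\|w\|_{(j)}$ for the associated seminorms.

\begin{lemma}[One Block]\label{lem:block}
For each $0<\delta<1$ there is $\eps=\eps(f,\delta)>0$, and for each $B$ there is $k_0=k_0(f,\delta,B)$, with the following property. If the feature is $(\eps,B)$-good, then for all $w,w'$ with nonnegative entries,
\[
\P\Big[\big|\ip{w}{w'}_{(j)}-\ip{w}{w'}\big|>\delta\|w\|\|w'\|\Big]\le\delta .
\]
\end{lemma}

\begin{proof}
Assume $\|w\|=\|w'\|=1$. By nonnegativity $\sum_aw_a^2\le1$, so $\sum_aw_a\le\sqrt n$. We have
\[
\|P_t\phi-e^{-t}\phi\|_2^2=e^{-2t}\int(1-e^{-(\lambda-1)t})^2\,\mu_\phi(d\lambda).
\]
The integral is at most $1$, and by~\eqref{eq:good} it is at most $\eps^2$ when $t\le2\log n$. Hence
\begin{equation}\label{eq:slow}
\|P_t\phi-e^{-t}\phi\|_2\le\eps e^{-t}+n^{-2}\qquad(t\ge0).
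\end{equation}
With $S=w\cdot X$ and $S'=w'\cdot X$, this gives $|\E SS'-\ip{w}{w'}|\le\eps+1/n$.

Root $T$ at an internal vertex $r$. Let $\tau_v$ be the weight of the edge above $v$, with $\tau_r=\infty$. Summing over the leaves $a$ below $v$, put
\[
\alpha_v=\sum_aw_ae^{-\tau(v,a)},\qquad G_v=\sum_aw_aP_{\tau(v,a)}\phi .
\]
Expanding the squares and telescoping over the common ancestors of each pair of leaves shows that $\sum_v\alpha_v^2(1-e^{-2\tau_v})=\|w\|^2$. Thus $\sum_v\alpha_v^2\le(1-e^{-2f})^{-1}$.

For a function $G$, let $\partial_vG=G(Z_v)-P_{\tau_v}G(Z_u)$, where $u$ is the parent of $v$, and let $\partial_rG=G(Z_r)-\E_\pi G$. These are martingale differences when the vertices are revealed in order of depth. They satisfy $\|\partial_vG\|_2\le\|G\|_2$ and $\|\partial_vG\|_4\le2\|G\|_4$, and $S=\sum_v\partial_vG_v$.

Let $\tilde S=\sum_v\alpha_v\partial_v\psi$. By~\eqref{eq:slow}, $\|G_v-\alpha_v\psi\|_2\le2\eps\alpha_v+n^{-3/2}$, so orthogonality gives $\|S-\tilde S\|_2\le C(\eps+1/n)$. By the inequalities of Burkholder~\cite{Burk} and Minkowski, martingale differences $Y_v$ satisfy $\|\sum Y_v\|_4^2\le C\sum\|Y_v\|_4^2$. Therefore
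\begin{equation}\label{eq:fourth}
\|\tilde S\|_4\le CB .
\end{equation}
Define $\tilde S'$ in the same way. Then $\E|SS'-\tilde S\tilde S'|\le C(\eps+1/n)$ and $\var(\tilde S\tilde S')\le CB^4$. It follows that
\[
\E\big|\ip{w}{w'}_{(j)}-\ip{w}{w'}\big|\le C\big(\eps+1/n+B^2/\sqrt{k_0}\big),
\]
where $C$ depends only on $f$. Markov's inequality finishes the proof.
\end{proof}

\paragraph{Procedure}
Fix $\vartheta$ with $e^{2g}/2<\vartheta<1$, which is possible because $g<\ks$. Let $H$ be the least integer with $H\ge4\log n$ and $n\vartheta^{H/2}\le1$. We use $2H$ blocks and make one \emph{run} for each $t\in\{H+1,\dots,2H\}$.

Let $U$ be any rooted binary tree labeled by a subset of $[n]$. Its root has depth $0$. Order the children of each vertex, and break all ties, by least label. Run $t$ assigns a nonnegative vector $w_v$ to each vertex $v$ of depth $1\le i\le H+1$.
\begin{enumerate}
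\item If $v$ is a leaf or $i=H+1$, then $w_v$ is the indicator of a leaf below $v$ at the fewest edges from $v$.
\item Otherwise $v$ has children $y_1,y_2$, and
\begin{equation}\label{eq:rec}
w_v=\frac{w_{y_1}}{\|w_{y_1}\|_{(t-i)}}+\frac{w_{y_2}}{\|w_{y_2}\|_{(t-i)}} .
\end{equation}
If a denominator vanishes, take $w_v=w_{y_1}$.
\end{enumerate}
Now let $U,U'$ be two such trees with disjoint labels and with roots $u,u'$. Let $u_1,u_2$ be the children of $u$. If $u$ is a leaf, take $u_1=u_2=u$ and let $w_u$ be its indicator. Define $u_1',u_2'$ likewise. Run $t$ returns
\begin{equation}\label{eq:ratio}
\frac{\ip{w_{u_1}}{w_{u_1'}}_{(t)}\,\ip{w_{u_2}}{w_{u_2'}}_{(t)}}
{\ip{w_{u_1}}{w_{u_2}}_{(t)}\,\ip{w_{u_1'}}{w_{u_2'}}_{(t)}},
\end{equation}
or $0$ if the denominator vanishes. This is the four-point formula, in which unknown biases cancel as in~\cite{DMR,MRS}. Let $\widehat C(U,U')$ be the median of the $H$ returned values.

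\begin{proposition}[Distances Between Clades]\label{prop:dist}
For each $\delta_0>0$ there is $\eps=\eps(f,g,\delta_0)>0$, and for each $B$ there is $k_0$, with the following property. If the feature is $(\eps,B)$-good, then with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:fit}
\big|\widehat C(U,U')-e^{-2\tau(u,u')}\big|\le\delta_0
\end{equation}
for all pairs of disjoint clades $U,U'$ of $T$.
\end{proposition}

\begin{proof}
Let $\zeta=(9e)^{-2}$ and choose $p\ge1$ with $\vartheta^{p/2}\le\zeta^2/8$. Then choose $\delta>0$ so small that
\[
4\delta\le\zeta,\qquad 2\delta\,4^p\vartheta^{-p/2}\le\frac{\zeta^2}8,\qquad
\frac{1+\delta}{1-\delta}\cdot\frac{e^{2g}}2\le\vartheta .
\]
One more upper bound on $\delta$, depending only on $g$ and $\delta_0$, is imposed below. Take $\eps$ and $k_0$ from Lemma~\ref{lem:block}. Fix $U,U'$, and let $\fcal_j$ be generated by the first $j$ blocks. In run $t$, the vectors at depth $i$ are $\fcal_{t-i}$-measurable.

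\emph{Variance recursion.}
Fix a run $t$. Let $\alpha_v=\sum_aw_v(a)e^{-\tau(v,a)}$ and $R_v=\|w_v\|^2/\alpha_v^2$. If $y$ and $y'$ are the roots of disjoint clades, then
\begin{equation}\label{eq:factor}
\ip{w_y}{w_{y'}}=\alpha_y\alpha_{y'}e^{-\tau(y,y')}.
\end{equation}
Write~\eqref{eq:rec} as $w_v=\sum_{j=1,2}s_jw_{y_j}/\|w_{y_j}\|$, and put $a_j=e^{-\tau(v,y_j)}R_{y_j}^{-1/2}$. By~\eqref{eq:factor},
\[
R_v=\frac{s_1^2+s_2^2+2s_1s_2a_1a_2}{(s_1a_1+s_2a_2)^2}\le1+\frac{s_1^2+s_2^2}{(s_1a_1+s_2a_2)^2}.
\]
The last fraction is always at most $a_1^{-2}+a_2^{-2}$. Call $v$ \emph{accurate} if both ratios $\|w_{y_j}\|_{(t-i)}^2/\|w_{y_j}\|^2$ lie in $[1-\delta,1+\delta]$. In that case, by convexity of $x^{-2}$, the fraction is at most
\[
\frac{1+\delta}{1-\delta}\cdot\frac2{(a_1+a_2)^2}\le\frac{1+\delta}{1-\delta}\cdot\frac{a_1^{-2}+a_2^{-2}}4 .
\]
Set $\vartheta_v=\vartheta$ if $v$ is accurate and $\vartheta_v=4$ otherwise. Since $e^{2g}<2$, we obtain
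\begin{equation}\label{eq:R}
R_v\le1+\vartheta_v\,\frac{R_{y_1}+R_{y_2}}2 ,
\end{equation}
except that $\vartheta_v$ must be doubled at the vertex directly above the exceptional edge.

At a leaf $R_v=1$. At depth $H+1$ the chosen leaf is at most $\log_2n$ edges away, so $R_v\le2n$. For $y$ at depth $1$ and $0\le l\le H$, define
\[
W_l(y)=2^{-l}\sum_{y=v_0,v_1,\dots,v_l}\ \prod_{i=0}^{l-1}\vartheta_{v_i},
\]
where the sum is over descending paths with $l$ edges. Iterating~\eqref{eq:R} gives
\begin{equation}\label{eq:unroll}
R_y\le2\sum_{l=0}^{H-1}W_l(y)+4nW_H(y).
\end{equation}

\emph{One run.}
Let $\mathcal E_{t,0}$ be the event that one of the four products in~\eqref{eq:ratio} has an error exceeding the bound of Lemma~\ref{lem:block}. For $1\le l\le H$, let $\mathcal E_{t,l}$ be the event that $W_l(y)>\vartheta^{l/2}$ for some $y$ at depth $1$ in $U$ or $U'$. Call the run \emph{bad} if one of these events occurs.

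If the run is not bad, \eqref{eq:unroll} gives $R_y\le R_0:=2/(1-\sqrt\vartheta)+4$ for the four vertices in~\eqref{eq:ratio}. Rescale their vectors to have $\|w_y\|=1$, which does not change~\eqref{eq:ratio}. By~\eqref{eq:factor}, the ratio formed with the exact products equals $e^{-2\tau(u,u')}$. The exact products are at most $1$, and the two in the denominator are at least $e^{-3g}/R_0$. So for $\delta$ small in terms of $g$ and $\delta_0$, the run returns a value within $\delta_0$ of $e^{-2\tau(u,u')}$.

Each $\mathcal E_{t,l}$ belongs to $\fcal_t$. We claim that
\begin{equation}\label{eq:interval}
\P[\mathcal E_{t,l}\mid\fcal_{t-l-1}]\le\zeta^{l+1}.
\end{equation}
For $l=0$ this is Lemma~\ref{lem:block}. For $l\ge1$, consider a path $v_0,\dots,v_l$ as above. The factor $\vartheta_{v_i}$ is $\fcal_{t-i-1}$-measurable, and by Lemma~\ref{lem:block} it equals $4$ with probability at most $2\delta$ given $\fcal_{t-i-2}$. There are at most $2^l$ paths. Jensen's inequality and successive conditioning therefore give
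\[
\E[W_l(y)^p\mid\fcal_{t-l-1}]\le(\vartheta^p+2\delta\,4^p)^l .
\]
By Markov's inequality, the left side of~\eqref{eq:interval} is at most $4(\zeta^2/4)^l\le\zeta^{l+1}$.

\emph{Most runs are not bad.}
Take the largest bad $t$ and an $l$ for which $\mathcal E_{t,l}$ occurs. Record the interval $[t-l,t]$, and repeat with the largest bad run smaller than $t-l$. This produces disjoint integer intervals in $[1,2H]$ that cover all bad runs.

There are at most $3^{2H}$ families of disjoint intervals, since each integer starts an interval, continues one, or is uncovered. For a fixed family covering $L$ integers, applying~\eqref{eq:interval} from right to left shows that all its events occur with probability at most $\zeta^L$. Hence
\[
\P[\text{at least $H/2$ runs are bad}]\le9^H\zeta^{H/2}=e^{-H}\le n^{-4}.
\]
Outside this event the median satisfies~\eqref{eq:fit}. Since $T$ has fewer than $4n$ clades, a union bound completes the proof.
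\end{proof}

\subsection{Topology and Edge Weights}\label{sec:topology}

The estimates~\eqref{eq:fit} are informative only at short range. As explained in~\cite{DMR}, short distances cannot certify that a given pair is a cherry. They do force two trees to have some cherry in common.

\begin{lemma}[Common Cherry]\label{lem:cherry}
There is $\delta_1=\delta_1(f)>0$ with the following property. Let $T_1,T_2$ be unrooted binary trees on the same set of at least four leaves, with weights in $(f,1)$ and path metrics $\tau_1,\tau_2$. If $|e^{-2\tau_1(a,b)}-e^{-2\tau_2(a,b)}|\le\delta_1$ for all leaves $a,b$, then $T_1$ and $T_2$ share a cherry.
\end{lemma}

\begin{proof}
Let $\ell=\lceil3/f\rceil+2$. Choose $\delta_1$ so that a leaf distance of at most $2\ell+6$ in either tree is within $f/4$ of the corresponding distance in the other. Suppose that no cherry is shared.

Let $\{a,b\}$ be a cherry of $T_1$. Then $\tau_2(a,b)<3$, so the path $ab$ in $T_2$ has at most $\ell-2$ edges. We use the following fact.
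\begin{quote}
$(*)$ If $a',b'$ are two other leaves and all $\tau_2$-distances among $a,b,a',b'$ are at most $2\ell+6$, then the paths $ab$ and $a'b'$ in $T_2$ have no common vertex.
\end{quote}
Indeed, $\tau_j(a,a')+\tau_j(b,b')-\tau_j(a,b)-\tau_j(a',b')$ is at least $2f$ for $j=1$, and so it is positive for $j=2$. The triangle inequality through a common vertex would make it nonpositive.

The path $ab$ in $T_2$ has at least two interior vertices, and a subtree hangs from each. By $(*)$, at most one of these subtrees has a leaf within $\ell$ edges of its point of attachment. Choose an interior vertex $x$ whose subtree has no such leaf, and let $z$ be the neighbor of $x$ in that subtree. Then $z$ is an internal vertex of $T_2$ that is adjacent to no leaf.

The map $\{a,b\}\mapsto z$ is injective. Suppose that another cherry $\{a',b'\}$ of $T_1$ leads to the same $z$ through a vertex $x'$. By $(*)$, $x'\ne x$. So $x'$ lies in the subtree hanging from $x$. The path $a'b'$ contains $x'$ and avoids $z$, so it also lies in that subtree. Then $a'$ is within $2+(\ell-2)$ edges of $x$, contrary to the choice of $x$.

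Let $N_j$ be the number of cherries of $T_j$. After the leaves of $T_2$ are deleted, the vertices of degree $1$ correspond to its cherries, and the vertices of degree $3$ are those that were adjacent to no leaf. So there are exactly $N_2-2$ of the latter, and $N_1\le N_2-2$. By symmetry $N_2\le N_1-2$, a contradiction.
\end{proof}

\begin{proposition}[Reconstruction from a Good Feature]\label{prop:tree}
There is $\eps=\eps(f,g,\eta)>0$ such that, for every $B$, an $(\eps,B)$-good feature and $\kappa(f,g,\eta,B)\log n$ samples independent of it suffice to solve the estimation problem on $\trees$. On balanced trees this takes polynomial time.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:dist} with $\delta_0\le\min\{\delta_1/2,e^{-2}\eta\}$, and assume that its conclusion holds. Output any $T'\in\trees$ that satisfies~\eqref{eq:fit}, with its own metric, for all pairs of its own disjoint clades. The true tree qualifies.

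Partition $[n]$ into the leaf sets of clades common to $T$ and $T'$, using as few parts as possible. Such partitions exist because single leaves are common clades. Suppose there are at least four parts, and contract each clade to its root in both trees. Both trees satisfy~\eqref{eq:fit} for these clades, with the same values of $\widehat C$. By Lemma~\ref{lem:cherry} the contracted trees share a cherry. Its two parts merge into a common clade, contradicting minimality.

So there are at most three parts, and $T'$ has the topology of $T$. For each edge $e$, applying~\eqref{eq:fit} to its two clades gives $|e^{-2\tau_e}-e^{-2\tau_e'}|\le2\delta_0$. Hence $|\tau_e-\tau_e'|\le\eta$.

On balanced trees we can instead work level by level, as in~\cite{Mossel}. Let $\hat\tau=-\frac12\log\widehat C$, with $\hat\tau=\infty$ if $\widehat C\le0$. For small $\delta_0$, we have $|\hat\tau-\tau|\le\min\{f/4,\eta\}$ whenever either quantity is at most $4$. Suppose the clades on some level are known and number at least four. Join two of their roots $u,v$ if $\hat\tau(u,v)\le1$ and
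\[
\hat\tau(u,v)+\hat\tau(x,y)\le\hat\tau(u,x)+\hat\tau(v,y)
\]
for all other roots $x\ne y$ with $\hat\tau(u,x),\hat\tau(v,y)\le1$. For siblings, the exact distances satisfy this inequality with margin $2f$. For non-siblings, they violate it by at least $2f$ when $x,y$ are the siblings of $u,v$. All distances involved are below $4$, so the total error is at most $f$, and exactly the siblings are joined. Finally, each edge weight is estimated by $\hat\tau$ on its two clades.
\end{proof}

\subsection{Estimating a Slow Direction}

A \emph{matching} is a set of $m=\lfloor n/2\rfloor$ disjoint pairs of leaves. There are at most $n^n$ matchings. For a matching $M$ and a feature $\phi$, let
\[
\rho_M(\phi)=\frac1m\sum_{\{a,b\}\in M}\mathrm{Corr}\big(\phi(Z_a),\phi(Z_b)\big),\qquad
\rho_M^*=\frac1m\sum_{\{a,b\}\in M}e^{-\tau(a,b)} .
\]
Then $\rho_M(\phi)\le\rho_M^*$, with equality for slow eigenfunctions.

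\begin{lemma}[Matchings]\label{lem:matching}
Some matching $M_0$ has $\rho^*_{M_0}\ge e^{-5}$. Moreover, in a $\Delta$-separated model, every matching $M$ and every standardized feature $\phi$ satisfy
\[
\int\big(1-n^{-2(\lambda-1)}\big)\,\mu_\phi(d\lambda)\le\frac\Gamma f\left(1-\frac{\rho_M(\phi)}{\rho_M^*}\right).
\]
\end{lemma}

\begin{proof}
Draw $T$ in the plane. The paths between cyclically consecutive leaves cover each edge twice, so their total weight is at most $4ng$. Any $m$ disjoint consecutive pairs thus have average distance at most $12g<5$. Jensen's inequality gives the first claim.

Distinct leaves are at distance at least $2f$, so $\rho_M(\phi)\le\rho_M^*\int e^{-2f(\lambda-1)}\mu_\phi(d\lambda)$. Put $x=\lambda-1$. By concavity, $1-n^{-2x}\le f^{-1}(\log n)(1-e^{-2fx})$. If $\Delta>0$, then for each rate either $x=0$ or $1-e^{-2fx}\ge f\Delta$. So the same inequality holds with $1/\Delta$ in place of $\log n$. Integrating gives the second claim.
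\end{proof}

At most $2^j$ leaves lie within $j$ edges of a given leaf. Taking $j=\lfloor\frac12\log_2n\rfloor$ gives
\begin{equation}\label{eq:rowsum}
\max_a\sum_be^{-\tau(a,b)}\le2^j+ne^{-fj}\le n^{1-c}.
\end{equation}

We now specialize to the Gaussian model and identify a unit vector $\theta$ with the feature $z\mapsto\theta\cdot z$. Its \emph{score} on $M$ is
\[
\hat\rho(\theta,M)=1-\frac1{2mk}\sum_{i=1}^k\sum_{\{a,b\}\in M}\big(\theta\cdot Z_a^i-\theta\cdot Z_b^i\big)^2,
\]
which has mean $\rho_M(\theta)$. We use squared differences because long-range fluctuations can then raise the score only slightly.

\begin{proposition}[Concentration of Scores]\label{prop:gscore}
For every $\theta$, $M$ and $0<\delta\le1/2$,
\[
\P[\hat\rho(\theta,M)>\rho_M(\theta)+\delta]\le\exp(-\delta^Cnk),\qquad
\var\,\hat\rho(\theta,M)\le Cn^{-c}.
\]
\end{proposition}

\begin{proof}
Let $N=mk$, and let $\xi\in\R^N$ have coordinates $\theta\cdot(Z_a^i-Z_b^i)/\sqrt2$. It is a centered Gaussian vector whose covariance $\Sigma$ has trace at most $N$, and $\hat\rho=1-|\xi|^2/N$. The map from leaf values to these differences has orthonormal rows, so~\eqref{eq:rowsum} gives $\|\Sigma\|_{\mathrm{op}}\le n^{1-c}$. Hence $\var\,\hat\rho=2\,\mathrm{tr}(\Sigma^2)/N^2\le Cn^{-c}$.

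Let $\ell$ be the least integer with $e^{-2f\ell}\le\delta/16$. Root $T$ and generate each sample from independent Gaussian innovations, one per vertex. Write $\theta\cdot Z_a=Y_a'+Y_a''$, where $Y_a''$ is the conditional mean given the ancestor $\ell$ edges above $a$. If there is no such ancestor, put $Y_a''=0$. Then $\var\,Y_a''\le e^{-2f\ell}$ and $\var\,Y_a'\le1$. Moreover, $Y_a'$ and $Y_b'$ depend on disjoint sets of innovations unless $a$ and $b$ are within $2\ell$ edges. The resulting decomposition $\xi=\xi'+\xi''$ therefore satisfies
\[
\|\cov\,\xi'\|_{\mathrm{op}}\le4^\ell,\qquad \E|\xi''|^2\le\delta N/8 .
\]

Let $s=8\cdot4^\ell/\delta$, and let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue above $s$. Its rank is at most $N/s$, so
\[
\E|\Pi\xi|^2\le2\cdot4^\ell N/s+2\,\E|\xi''|^2\le\delta N/2 .
\]
Now $|\xi|^2\ge|(I-\Pi)\xi|^2=\sum_j\sigma_j\chi_j^2$, with independent standard normal $\chi_j$ and $0\le\sigma_j\le s$. This sum has mean at least $\E|\xi|^2-\delta N/2$, and $\sum_j\sigma_j^2\le sN$. Since $\E e^{-u\chi_j^2}\le e^{-u+u^2}$ for $u\ge0$, it falls $\delta N/2$ below its mean with probability at most $\exp(-\delta^2N/(16s))$. Finally, $s\le\delta^{-C}$.
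\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

Let $\net_\delta$ be a $\delta$-net of the unit sphere with at most $(3/\delta)^d$ points. It contains a vector $\theta_0$ within $\delta$ of a slow eigenvector, and $\rho_M(\theta_0)\ge\rho_M^*-2\delta$ for every $M$. For any one matching $M$, and $\delta$ at least a constant multiple of $1/\log n$, Chebyshev's inequality gives w.h.p.
\begin{equation}\label{eq:witness}
\hat\rho(\theta_0,M)\ge\rho_M^*-3\delta .
\end{equation}

\emph{Stage 1.} Take $\delta=e^{-5}/8$, and let $(\theta_1,\widehat M)$ maximize the score over $\net_\delta$ and all matchings. With $C(\log n+d/n)$ samples, Proposition~\ref{prop:gscore} and a union bound show that w.h.p.\ no score exceeds its mean by more than $\delta$. Applying~\eqref{eq:witness} to $M_0$, we get
\[
\rho^*_{\widehat M}\ge\rho_{\widehat M}(\theta_1)\ge e^{-5}-4\delta=e^{-5}/2 .
\]

\emph{Stage 2.} Condition on $\widehat M$. Take $\eps$ from Proposition~\ref{prop:tree} and put $\delta=e^{-5}f\eps^2/(8\Gamma)$. On fresh samples, let $\theta_2$ maximize $\hat\rho(\cdot,\widehat M)$ over $\net_\delta$. The union bound is now over the net alone. So $\lceil C\Gamma^C(d+\log n)/n\rceil$ samples give $\rho_{\widehat M}(\theta_2)\ge\rho^*_{\widehat M}-4\delta$ w.h.p. By Lemma~\ref{lem:matching}, $\theta_2$ satisfies~\eqref{eq:good}. A standard normal variable has $L^4$ norm below $2$, so $\theta_2$ is $(\eps,2)$-good.

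\emph{Stage 3.} Apply Proposition~\ref{prop:tree} with $C\log n$ further samples. Since $\Gamma^C\log n=o(n)$, the total number of samples is as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We hide a scalar model in a random direction. The term $d/n$ comes from a truncated second moment argument, a method familiar from spiked matrix models~\cite{PWBM}.

\paragraph{The models}
Let $\tau=(f+g)/2$ and $\rho=e^{-\tau}$. The tree is either a caterpillar (its internal vertices form a path) or a rooted balanced tree, and all its weights equal $\tau$. Only the labeling of the leaves is unknown. Let $\theta$ be uniform on $\{\pm d^{-1/2}\}^d$, and take $A=\theta\theta^\top+s(I-\theta\theta^\top)$ with $s\ge2$. For fixed $n,k,d$ the law of the data converges in total variation as $s\to\infty$. It is therefore enough to prove the bounds for the limit law, which we now describe.

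Draw $k$ samples of the scalar model on the tree. Put $N=nk$, and let $x\in\R^N$ list, for each leaf and sample, the scalar state at the neighbor of that leaf. Given $\theta$ and $x$, the $N$ observations are independent with laws $N(\rho x_j\theta,\,I-\rho^2\theta\theta^\top)$. Let $\P_{\theta,x}$ be their joint law, and let $L_{\theta,x}$ be its density with respect to $\P_0=\pi^{\otimes N}$.

If $\theta'$ is an independent copy of $\theta$, then $r=\theta\cdot\theta'$ is an average of $d$ independent signs. Hence
\begin{equation}\label{eq:r}
\E e^{ur}\le e^{u^2/(2d)}\quad(u\in\R),\qquad \E e^{ur^2}\le(1-2u/d)^{-1/2}\quad(0\le u<d/2).
\end{equation}
Besides~\eqref{eq:r}, the proof uses only three facts.
\begin{enumerate}
\item[(F1)] $\E_0[L_{\theta,x}L_{\theta',x'}]\le\exp(CNr^2+\rho^2r\,x\cdot x')$.
\item[(F2)] $\E\,\KL(\P_{\theta,x}\|\P_0)\le CN$, \ $\E|x|^2=N$, \ and $\E|x|^4\le3N^2$.
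\item[(F3)] On the caterpillar, $\E e^{y\cdot x}\le e^{C|y|^2}$ for all $y\in\R^N$.
\end{enumerate}
For (F1), let $p_u(a,b)$ be the density at $b$ of $N(ua,1-u^2)$ relative to $N(0,1)$. Mehler's formula is $p_u(a,b)=\sum_lu^lh_l(a)h_l(b)$, where the $h_l$ are the orthonormal Hermite polynomials. It shows that the left side of (F1) equals $\prod_jp_{\rho^2r}(x_j,x_j')$. For $|u|\le\rho^2$ we have $a^2+b^2\ge2uab$, and so
\[
p_u(a,b)=(1-u^2)^{-1/2}\exp\left(\frac{2uab-u^2(a^2+b^2)}{2(1-u^2)}\right)\le e^{Cu^2+uab}.
\]
In (F2), the mean divergence is $-\frac N2\log(1-\rho^2)$, and the coordinates of $x$ are standard normal. For (F3), the covariance of $x$ on the caterpillar has row sums at most $2(1+\rho)/(1-\rho)$.

\paragraph{Counting trees}
Label the leaves uniformly at random. The resulting topology is uniform among $n!/8$ caterpillars or $n!/2^{n-1}$ balanced trees. By Fano's inequality, success probability $1/2$ requires the mutual information $I$ between the topology and the data to be at least $cn\log n$.

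Let $\P_x=\E_\theta\P_{\theta,x}$. The data depend on the labeling only through $x$, so $I\le\E\,\KL(\P_x\|\P_0)$. Convexity and (F2) give $I\le CN$. If $N\le c_1d$ for a small constant $c_1$, then Jensen's inequality, (F1), Cauchy-Schwarz and~\eqref{eq:r} give
\[
\KL(\P_x\|\P_0)\le\log\E\exp\big(CNr^2+\rho^2r|x|^2\big)\le1+|x|^4/d .
\]
If $N>c_1d$, then $N\le N^2/(c_1d)$. In all cases $I\le C\min\{N,\,1+N^2/d\}$. For both shapes this proves $k\ge c\big(\log n+\sqrt{(d\log n)/n}\big)$.

\paragraph{The term $d/n$}
Fix a labeled caterpillar. Let $L=\E_{\theta,x}L_{\theta,x}$ and $\tilde L=\E_{\theta,x}[L_{\theta,x}\mathbf 1\{|x|^2\le100N\}]$. By Markov's inequality, $\E_0\tilde L\ge0.99$. In the second moment, drop the restriction on $x'$ and use (F1) and (F3):
\[
\E_0\tilde L^2\le\E\Big[\mathbf 1\{|x|^2\le100N\}\,e^{CNr^2+\rho^2r\,x\cdot x'}\Big]\le\E e^{C'Nr^2}.
\]
By~\eqref{eq:r}, this is at most $1.01$ when $N\le cd$. Then $\E_0(\tilde L-1)^2\le0.03$, and $\E_0|L-1|\le\sqrt{0.03}+0.01<0.2$.

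So for every labeling, the law of the data is within $0.1$ in total variation of the same law $\P_0$. The average success probability is then at most $0.1+8/n!<1/2$. Hence $nk>cd$. \qed

\section{GTR Model with Unknown Rate Matrix}

By Proposition~\ref{prop:tree}, the upper bound only requires a good feature. We follow the same two stages, with a martingale argument in place of Proposition~\ref{prop:gscore}.

\subsection{Averaging over the Tree}

Root $T$ at a leaf, so that each vertex has at most two children, and fix an integer $s\ge1$. While at least $2s$ vertices remain, remove a minimal descendant subtree with at least $s$ vertices. This partitions the vertices into connected \emph{pieces} of size less than $2s$. Apart from the root piece, there are at most $2n/s$ pieces. For $v$ outside the root piece, let $p(v)$ be the parent of the top vertex of the piece containing $v$.

We reveal the samples one after another, and each sample piece by piece, with parent pieces first. There are at most $2nk$ steps. Consider a summand that depends on the states of one or two vertices in one sample. We \emph{charge} it to its vertex revealed last, breaking ties by a fixed rule. Its \emph{prediction} is its conditional expectation just before the piece of that vertex is revealed.

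\begin{lemma}[Uniform Averaging]\label{lem:pool}
Fix a matching $M$ and $0<t\le1/2$. Let $\mathcal G$ be a finite family of arrays $(\psi_v)$ of functions on $[q]$, indexed by the vertices, with $\E_\pi\psi_v=0$ and $|\psi_v|\le1$. Suppose that $k\ge\log n$ and $nk\ge(\Lambda/t)^C\log(n|\mathcal G|)$. Then w.h.p., for all arrays in $\mathcal G$, both
\[
\frac1{nk}\sum_{i}\sum_v\psi_v(Z_v^i)\qquad\text{and}\qquad
\frac1{nk}\sum_{i}\sum_{\{a,b\}\in M}\psi_a(Z_a^i)\psi_b(Z_b^i)
\]
are within $t$ of their expectations.
\end{lemma}

\begin{proof}
Let $\ell$ be the least integer with $\Lambda e^{-f\ell/K}\le t^2/32$. Use the partition with $s=\lceil4^{\ell+2}/t^2\rceil\le(\Lambda/t)^C$. Consider either of the two sums. Each vertex is charged at most once per sample, so the summands minus their predictions form a martingale with steps bounded by $4s$. By Azuma's inequality, its final value exceeds $tnk/2$ in absolute value with probability at most $2\exp(-t^2nk/(256s^2))$. This is small enough for a union bound over $\mathcal G$.

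For each summand, let $\omega\in[0,2]$ be the supremum, over all centered arrays bounded by $1$, of the distance between its prediction and its mean. It vanishes for summands charged to the root piece. Suppose the summand is charged to a vertex $b$ at least $2\ell$ edges below the top of another piece. Let $b'$ be the ancestor $\ell$ edges above $b$, and put $h(x)=\|P_{f\ell}(x,\cdot)-\pi\|_{\TV}$. Both $\tau(p(b),b')$ and $\tau(b',b)$ are at least $f\ell$, and the distance to $\pi$ is nonincreasing in time. There are two cases.
\begin{itemize}
\item All vertices of the summand descend from $b'$. Then the prediction is $P_{\tau(p(b),b')}G(Z_{p(b)})$ for some $G$ with $|G|\le1$, and the mean is $\E_\pi G$. So $\omega\le2h(Z_{p(b)})$.
\item The other vertex does not descend from $b'$. Given $Z_{b'}$ and all states outside the subtree of $b'$, the mean of $\psi_b(Z_b)$ is at most $2h(Z_{b'})$ in absolute value. So $\omega\le2\E[h(Z_{b'})\mid Z_{p(b)}]+2\beta(f\ell)$.
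\end{itemize}
In both cases $\E\omega\le4\beta(f\ell)$. At most $4^\ell\cdot2n/s$ vertices outside the root piece are not covered by this argument.

Let $\bar\omega$ be the sum of all the $\omega$'s divided by $nk$. Then
\[
\E\bar\omega\le8\beta(f\ell)+4^{\ell+1}/s\le t^2/2\le t/4 .
\]
It is an average of $k$ independent, identically distributed variables in $[0,4]$, so $\var\,\bar\omega\le2t^2/k$. Chebyshev's inequality gives $\P[\bar\omega>t/2]\le32/k$, and the lemma follows.
\end{proof}

\subsection{Estimating a Slow Eigenfunction}

Let $1/\delta$ be an integer, and let $\net_\delta$ now be the set of functions from $[q]$ to $\delta\mathbb Z\cap[-1/\delta,1/\delta]$. It has at most $(3/\delta^2)^q$ elements. For $\phi\in\net_\delta$, let $\bar\phi$ and $\widehat V(\phi)$ be its empirical mean and variance over all $nk$ leaf observations. Call $\phi$ \emph{admissible} if $\widehat V(\phi)\ge1/2$ and its empirical fourth moment is at most $K+1$. Its score is then
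\[
\hat\rho(\phi,M)=\frac1{\widehat V(\phi)}\cdot\frac1{mk}\sum_i\sum_{\{a,b\}\in M}\big(\phi(Z_a^i)-\bar\phi\big)\big(\phi(Z_b^i)-\bar\phi\big).
\]
For the analysis, put $\phi^\circ=\phi-\E_\pi\phi$ and
\[
Y(\phi,M)=\frac1{mk}\sum_i\sum_{\{a,b\}\in M}\phi^\circ(Z_a^i)\phi^\circ(Z_b^i).
\]

\begin{proposition}[Scores]\label{prop:qscore}
Fix a matching $M_1$ and let $\delta\le c$. If $k\ge\log n$ and $nk\ge(\Lambda/\delta)^C(q+\log n)$, then w.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] Every admissible $\phi$ has $\var_\pi\phi\ge1/3$ and $\E_\pi\phi^4\le K+2$. For every matching $M$ it satisfies $|\hat\rho(\phi,M)-Y(\phi,M)/\var_\pi\phi|\le C\delta$.
\item[(b)] Every admissible $\phi$ has $|\hat\rho(\phi,M_1)-\rho_{M_1}(\phi)|\le C\delta$.
\item[(c)] Some admissible $\phi_0$ has $\hat\rho(\phi_0,M_1)\ge\rho^*_{M_1}-C\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:pool} with $t=\delta^7$ to the centered and rescaled functions $\phi,\phi^2,\phi^4$, placed at the leaves. For all $\phi\in\net_\delta$, the empirical moments of orders $1,2,4$ and the statistic $Y(\phi,M_1)$ are then within $\delta^2$ of their means. In particular $\widehat V(\phi)=\var_\pi\phi+O(\delta)$.

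For any $M$, replacing $\bar\phi$ by $\E_\pi\phi$ changes the numerator of the score by $O(\delta)$. By Cauchy-Schwarz, that numerator is at most $2\widehat V(\phi)$ in absolute value. This proves (a). Part (b) follows because $\E Y(\phi,M_1)=\rho_{M_1}(\phi)\var_\pi\phi$.

For (c), take a slow eigenfunction with $\E_\pi\nu^4\le K$, and round its values toward zero to obtain $\phi_0\in\net_\delta$. Then $\E_\pi\phi_0^4\le K$ and
\[
\|\phi_0-\nu\|_2\le\delta+\|\nu\mathbf 1\{|\nu|>1/\delta\}\|_2\le(1+\sqrt K)\delta .
\]
So $\phi_0$ is admissible and $\rho_{M_1}(\phi_0)\ge\rho^*_{M_1}-C\delta$. Now apply (b).
\end{proof}

A union bound over matchings in Lemma~\ref{lem:pool} would multiply the term $\log n$ by a power of $\Lambda$. The next proof avoids this loss.

\begin{proposition}[Finding Close Pairs]\label{prop:pairs}
Let $\delta$ be a small enough constant, and let $(\phi_1,\widehat M)$ maximize the score over all admissible $\phi\in\net_\delta$ and all matchings. There is a constant $c_0>0$ such that $\rho^*_{\widehat M}\ge c_0$ w.h.p., provided $k\ge C\big(\log n+\Lambda^C(q+\log n)/n\big)$.
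\end{proposition}

\begin{proof}
Put $y=e^{-5}/12$ and $J=2/\delta$, so that $|\phi^\circ|\le J$ on $\net_\delta$. Apply Proposition~\ref{prop:qscore} to the matching $M_0$ of Lemma~\ref{lem:matching}. Parts (a) and (c) give
\[
Y(\phi_1,\widehat M)\ge(e^{-5}-C\delta)/3\ge3y .
\]
Choose constants $\ell$ and then $s$ such that $3J^2(e^{-f\ell}+2^{\ell+1}/s)\le y/2$, and use the partition with this $s$. We claim that w.h.p., for all $\phi\in\net_\delta$ and all $M$, the pairs whose leaves lie in different pieces contribute at most $2y$ to $Y(\phi,M)$.

These summands minus their predictions form a martingale with steps bounded by $4sJ^2$. It exceeds $ymk$ with probability at most $e^{-cnk}$. This allows a union bound over the at most $n^n(3/\delta^2)^q$ choices of $(\phi,M)$.

If such a pair $\{a,b\}$ is charged to $b$, its prediction is $\phi^\circ(Z_a)\,P_{\tau(p(b),b)}\phi^\circ(Z_{p(b)})$. The predictions therefore contribute at most
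\[
\Xi(\phi)=\frac J{mk}\sum_i\sum_b\big|P_{\tau(p(b),b)}\phi^\circ(Z^i_{p(b)})\big|,
\]
where $b$ runs over all leaves outside the root piece. This bound does not depend on $M$. The term for $b$ has mean at most $Je^{-\tau(p(b),b)}$, and at most $2^\ell\cdot2n/s$ of these leaves are fewer than $\ell$ edges below the top of their piece. Hence $\E\Xi(\phi)\le y/2$.

Grouping terms by $p(b)$ writes the inner sum as a sum of functions of single vertices, each bounded by $4sJ$. After centering and rescaling, Lemma~\ref{lem:pool} with a constant $t$ shows that w.h.p.\ $\Xi(\phi)\le y$ for all $\phi\in\net_\delta$. This proves the claim.

Consequently, the pairs of $\widehat M$ that lie inside a piece contribute at least $y$ to $Y(\phi_1,\widehat M)$. They form a fraction at least $y/J^2$ of $\widehat M$, and each has $\tau(a,b)\le2s$. Take $c_0=ye^{-2s}/J^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gtr}}

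\paragraph{Upper bound}
Find $\widehat M$ by Proposition~\ref{prop:pairs} and condition on it. Take $\eps$ from Proposition~\ref{prop:tree}, and let $1/\delta=\lceil C_1\Gamma\rceil$ for a large constant $C_1$. On fresh samples, let $\phi_2$ maximize $\hat\rho(\cdot,\widehat M)$ over the admissible members of $\net_\delta$.

By Proposition~\ref{prop:qscore}(b) and (c), w.h.p.\ $\rho_{\widehat M}(\phi_2)\ge\rho^*_{\widehat M}-C\delta$. By Lemma~\ref{lem:matching}, the integral in~\eqref{eq:good} is then at most $C\Gamma\delta/(fc_0)\le\eps^2$. By part (a), the standardization of $\phi_2$ has $L^4$ norm at most $B=2\sqrt3\,(K+2)^{1/4}$. So $\phi_2$ is $(\eps,B)$-good, and Proposition~\ref{prop:tree} applies.

The three stages use at most $C\big(\log n+(\Lambda\Gamma)^C(q+\log n)/n\big)$ samples. The term $(\Lambda\Gamma)^C(\log n)/n$ is at most $\log n$ if $(\Lambda\Gamma)^C\le n$, and at most $(\Lambda\Gamma)^{2C}/n$ otherwise. This gives the stated bound.

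\paragraph{Lower bound}
Let $d=\lfloor q/2\rfloor$, and let $\pi$ be uniform on $[d]\times\{\pm1\}$. For $\theta$ uniform on $\{\pm1\}^d$, put $\nu_\theta(j,\sigma)=\theta_j\sigma$. If $q$ is odd, split one state into two states of equal mass with the same value of $\nu_\theta$. Let $\Pi$ be the kernel that resamples the state from $\pi$, and let $\Pi_\theta$ resample it from $\pi$ conditionally on the value of $\nu_\theta$. For $s\ge2$ take
\[
Q=(\Pi-I)+(s-1)(\Pi_\theta-I).
\]
This reversible rate matrix has slow eigenfunction $\nu_\theta$, and its other rates equal $s$. It is $1$-separated and $(1,1)$-regular.

As $s\to\infty$, $P_t(z,z')$ tends to $\pi_{z'}\big(1+e^{-t}\nu_\theta(z)\nu_\theta(z')\big)$. The limit law therefore has the form described in Section~\ref{sec:lower}. The scalar model is now the symmetric $\pm1$ model, and
\[
L_{\theta,x}=\prod_{j=1}^N\big(1+\rho x_j\nu_\theta(z_j)\big).
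\]
The overlap $r=\theta\cdot\theta'/d$ satisfies~\eqref{eq:r}. Fact (F1) holds because its left side equals $\prod_j(1+\rho^2rx_jx_j')$. Fact (F2) holds because $L_{\theta,x}\le2^N$ and $|x|^2=N$.

For (F3), expand $y\cdot x$ into martingale differences as in Lemma~\ref{lem:block}, with coefficients $\alpha_v$ in each sample. Each difference lies conditionally in an interval of length $2|\alpha_v|$, and $\var(y\cdot x)\ge(1-\rho^2)\sum\alpha_v^2$. Hoeffding's lemma gives $\E e^{y\cdot x}\le e^{C\var(y\cdot x)}$. The covariance of $x$ is the same as in the Gaussian case, so (F3) follows. The rest of Section~\ref{sec:lower} applies unchanged. \qed

\section{Polynomial-Time Estimation}

We now prove Theorem~\ref{thm:poly}. On a balanced tree, averaging over all leaves suppresses the faster rates, so a good feature can be read off directly. Let
\[
F(\lambda)=n^{-2}\sum_{a,b}e^{-\lambda\tau(a,b)}.
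\]
This is the variance of the leaf average of a standardized eigenfunction with rate $\lambda$. Leaf distances are at most $2g\log_2n$, so $F(1)\ge n^{-g/\ks}$. Separating the pairs within $j$ edges from the others gives $F(1+\Delta)\le2^j/n+e^{-f\Delta j}F(1)$. Take $j=\lfloor\frac12(1-g/\ks)\log_2n\rfloor$ and recall~\eqref{eq:rowsum}. For some $\gamma=\gamma(f,g,\Delta)>0$ we obtain
\begin{equation}\label{eq:F}
F(1)\le n^{-8\gamma},\qquad F(1+\Delta)\le n^{-8\gamma}F(1).
\end{equation}

It suffices to compute a feature whose standardization is w.h.p.\ within $o(1)$ in $L^2$ of a slow eigenfunction with bounded fourth moment. Such a feature has spectral mass $o(1)$ on $\lambda>1$. It is therefore good, and Proposition~\ref{prop:tree} applies.

\paragraph{Gaussian model}
Take $\theta=n^{-1}\sum_aZ_a^1$. Its component along a fixed slow eigenvector is $N(0,F(1))$, so the square of this component is at least $n^{-\gamma}F(1)$ w.h.p. By~\eqref{eq:F} and Markov's inequality, the projection of $\theta$ on the rates above $1$ has squared norm at most $n^{-6\gamma}F(1)$ w.h.p. So $z\mapsto\theta\cdot z$ is the required feature.

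\paragraph{GTR model}
Let $p_i$ be the empirical distribution of the leaf states in sample $i$. For $1\le i\le\lceil\log n\rceil$, write
\[
u_i=\frac{p_{2i}-p_{2i-1}}\pi=s_i\nu+r_i,\qquad r_i\perp\nu .
\]
The coefficient of $p_i/\pi-1$ along a standardized eigenfunction is the leaf average of that eigenfunction. By~\eqref{eq:F} and Markov's inequality, w.h.p.
\[
\|p_1/\pi-1\|_2^2\le n^{-6\gamma},\qquad\max_i\|r_i\|_2^2\le n^{-6\gamma}F(1).
\]
The $s_i$ are independent and $\E s_i^2=2F(1)$. Applying~\eqref{eq:fourth} with $\phi=\psi=\nu$, in which case $S=\tilde S$, gives $\E s_i^4\le CF(1)^2$. By the Paley-Zygmund inequality, w.h.p.\ some $i$ has $s_i^2\ge F(1)$.

Choose $i$ to maximize the observable quantity $\sum_x|p_{2i}(x)-p_{2i-1}(x)|=\|u_i\|_1$. It differs from $|s_i|\|\nu\|_1$ by at most $\|r_i\|_2$, and $\|\nu\|_1\ge K^{-1/2}$ by H\"older's inequality. So the chosen index has $s_i^2\ge(1-o(1))F(1)$, and $\|u_i/s_i-\nu\|_2=o(1)$. Output
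\[
\phi=\frac{p_{2i}-p_{2i-1}}{\max\{p_1,n^{-2\gamma}\}}=u_i\,\omega,\qquad\text{where }\ 
\omega=\frac{\pi}{\max\{p_1,n^{-2\gamma}\}} .
\]
On states with $\pi_x\ge n^{-2\gamma}$ we have $|p_1(x)/\pi_x-1|\le n^{-2\gamma}$, so $\omega(x)=1+o(1)$ uniformly. On the other states $0\le\omega\le1$. These states have total mass at most $n^{-\gamma}$, so they contribute at most $\sqrt K\,n^{-\gamma/2}$ to $\E_\pi\nu^2$. Hence $\|\phi/s_i-\nu\|_2=o(1)$, as required. \qed

\section{Concluding remarks}

In the KS regime, for separated and regular dynamics, the cost of an unknown process is shared among the leaves: it adds $\Theta(D/n)$ samples to the $\Theta(\log n)$ needed for the tree. Three questions are not settled here.
\begin{itemize}
\item Can the factor $\Gamma^\kappa$ be removed, and what is the correct dependence on $\Lambda$? The first factor arises because rates that differ by $1/\log n$ already behave differently over the depth of the tree.
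\item How large can $D$ be for a polynomial-time procedure with $O(\log n)$ samples? Theorem~\ref{thm:poly} reaches a small power of $n$ on balanced trees, whereas the statistical limit is $n\log n$.
\item What is the exact requirement on balanced trees when $D\gg n\log n$? Our lower bound of order $D/n$ uses caterpillars. For balanced trees we proved only a bound of order $\sqrt{(D\log n)/n}$.
\end{itemize}

\end{document}
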